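# The Cost of Discrete Sampling as a Clustering Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Subsampling can reduce the cost of drawing a discrete variable whose probability is a product of $N$ factors. We determine by how much, counting factor evaluations, in two black-box models: log-factors with a known range, and log-likelihoods with known smoothness in a data point $y\in\mathbb R^d$. For every dataset, every target distribution $p$ and every total variation tolerance $\delta\le\min\{1/10,1/\log N\}$, including $\delta=0$, we prove a lower bound for all adaptive samplers, in the worst case over inputs with target $p$. One algorithm meets the bound without knowing $p$, up to constant factors on the cost and on the log-probabilities. The constants depend only on dimension and smoothness. In the smooth model, a state with probability bounded away from 0 and 1 costs order $k$ evaluations, where $k$ is the number of clusters at which the total clustering cost of the data falls to $\sqrt k$. In the bounded model, the Gumbel-Max reduction to bandits can need $\Omega(\sqrt N)$ evaluations where $O(1)$ suffice.

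## 1 Introduction

A Gibbs update or a Bayesian model choice often requires one draw from a small set of states, each of which is expensive to score. With $D$ states and $N$ observations, the target is

$$p_i\propto e^{\theta_i},\qquad \theta_i=\sum_{n=1}^N l_i(y_n),\qquad i=1,\dots,D. \tag{1}$$

The direct method evaluates all $ND$ log-factors.

One alternative is to stop reading once the decision is statistically clear. Korattikara et al. (2014) and Bardenet et al. (2014) did this for Metropolis-Hastings. Chen and Ghahramani (2016) treated (1) by adding Gumbel noise to the $\theta_i$ and finding the largest perturbed value with a bandit algorithm. This has total variation error at most $\delta$ and is cheap when the gaps are large.

A complementary approach is to subtract a control variate. Chen and Ghahramani expand $l_i$ in the *data* space, which does not require a unimodal posterior. In their model selection experiment they bin the observations, expand around each bin, and evaluate outliers exactly. Their analysis leaves open how many bins are needed, whether the bias buys anything, and whether a different sampler could do much better.

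In this paper we answer these questions with one formula. State $i$ costs as much as estimating $\theta_i$ to accuracy

$$g_i=\log\frac1{p_i(1-p_i)}$$

with failure probability $\max\{\delta,e^{-g_i}\}$. For smooth log-likelihoods, that cost can be read from the clustering curve of the dataset. The formula is tight, up to constant factors on the cost and on the $g_i$, whenever $\delta\le\min\{1/10,1/\log N\}$. It holds separately for each dataset and each target, and is worst-case only over the log-factors, whose range or smoothness is assumed known.

Sec. 2 states the bounds and Sec. 3 constructs the sampler. Sec. 4 reviews related work, Sec. 5 evaluates the formula in examples, and Sec. 6 discusses its limits.

## 2 The Cost of Discrete Sampling

### 2.1 Two Query Models

Let $D,N\ge2$.

**Bounded model.** Here $y_n=n$, and each $l_i$ is an arbitrary function with $\max l_i-\min l_i\le\lambda/N$, for a known $\lambda>0$. A query returns one value $l_i(y_n)$. This is the finite reward population of Chen and Ghahramani. Put $q_k=\lambda$ for $k<N$ and $q_k=0$ for $k\ge N$.

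**Smooth model.** The points $y_n\in\mathbb R^d$ and the numbers $s,L>0$ are known. Each $l_i$ has continuous derivatives up to order $\lceil s\rceil-1$, and its Taylor polynomials $T_zl_i$ of that degree satisfy

$$|l_i(y)-T_zl_i(y)|\le L\|y-z\|^s\qquad\text{for all }y,z\in\mathbb R^d. \tag{2}$$

A query returns $T_zl_i$ for any chosen $i$ and $z$. The clustering cost of the data is

$$q_k=\min_{1\le|Z|\le k}\;L\sum_{n=1}^N\operatorname{dist}(y_n,Z)^s .$$

Up to the factor $L$, this is the $k$-median cost for $s=1$ and the $k$-means cost for $s=2$.

Both classes are closed under adding constants, so a prior can be absorbed into the $l_i$. A *$\delta$-sampler* is a randomized adaptive algorithm that, on every admissible input, halts almost surely with an output within total variation $\delta$ of $p$. Its cost is its expected number of queries. All other computation, including preprocessing of the $y_n$, is free.

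### 2.2 Sampling Cost as a Clustering Cost

For $g>0$ let $\ell(g)=\min\{g,\log(1/\delta)\}$, with $\log(1/0)=\infty$, and define

$$K(g)=\min\Big\{k\ge1:\ q_k^2\le g^2\max\{1,\,k/\ell(g)\}\Big\}. \tag{3}$$

The function $K$ is nonincreasing and at most $N$. Our two main results follow, with proofs in Appx. A.2 and A.8.

**Proposition 1 (lower bound).** *Let $0\le\delta\le1/10$. In either model, for every dataset, every $p$ with positive entries and every $\delta$-sampler, there is an admissible input with target $p$ on which the cost is at least*

$$c\sum_{i=1}^D K(Cg_i).$$

*The constants $c,C>0$ are absolute in the bounded model and depend only on $d,s$ in the smooth model.*

**Proposition 2 (upper bound).** *Let $0\le\delta\le\min\{1/10,1/\log N\}$. In either model, Alg. 1 is a $\delta$-sampler. On every admissible input its cost is at most an absolute constant times*

$$H=\sum_{i=1}^D K\big(\max\{1,g_i/320\}\big).$$

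The sampler in Prop. 1 may be tailored to $p$, whereas Alg. 1 is not given $p$. Monotonicity of $q_k$ gives $K(g/a)\le a^2\max\{K(g),\ell(g)\}+1$ for $a\ge1$. Hence $H$ is at most a constant times the lower bound, plus $O(\sum_i\ell(g_i))$.

If $p_i(1-p_i)\ge\delta$ then $\ell(g_i)=g_i$. For such a state, tolerating bias changes only the constants.

### 2.3 A Finite Population inside Every Dataset

The lower bound rests on a geometric fact. Call functions $\varphi_1,\dots,\varphi_k$ a *$(k,t)$-family* if:

- $\sum_n\varphi_j(y_n)=t$ for every $j$;
- $\sum_j\xi_j\varphi_j$ is admissible for every $\xi\in\{0,1\}^k$;
- the answer to any given query depends on at most one coordinate of $\xi$.

Such a family is a population of $k$ hidden rewards, each equal to $0$ or $t$.

**Proposition 3.** *A $(k,t)$-family exists whenever $t>0$ and $\min_{m\ge1}(mt+q_m)\ge\kappa kt$. Here $\kappa=3$ in the bounded model, and $\kappa\ge1$ depends only on $d,s$ in the smooth model.*

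The proof is in Appx. A.1. It needs no assumption on the data, which may contain repeated points, outliers and clusters at many scales.

Hidden populations also show the price of fixing the Gumbel noise in advance, as required by Prop. 1 of Chen and Ghahramani. The next statement is proved in Appx. A.3.

**Proposition 4.** *Take the bounded model with $D=2$ and even $N\ge64$. Suppose an algorithm draws independent standard Gumbel variables $\varepsilon_i$ and, for every input and every $\varepsilon$, returns a maximizer of $\theta_i+\varepsilon_i$ with probability at least $9/10$. On some input with $p=(1/2,1/2)$ its cost is $\Omega(\min\{N,\lambda\sqrt N\})$.*

On the same input, Alg. 1 samples exactly at cost $O(1+\lambda^2)$.

## 3 A Sampler that Meets the Bound

Let $\sigma(x)=1/(1+e^{-x})$. Choose any threshold $\tau$ and flip independent coins with biases $\sigma(\theta_i-\tau)$. Given that exactly one shows heads, its index has law $p$. The threshold therefore affects only the cost. We use a Gumbel race to choose it, so mistakes in the race cause no bias.

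### 3.1 Notations

Fix a state and drop its index. For each $k$, at most $k$ queries yield a number $A$. Each further query then yields an independent copy of a variable $V\in[-1,1]$ such that

$$\theta=A+q_k\,\mathbb EV. \tag{4}$$

In the smooth model, query $k$ optimal centers, let $z_n$ be the center nearest to $y_n$, and set $A=\sum_nT_{z_n}l(y_n)$. Draw $n$ with probability $L\|y_n-z_n\|^s/q_k$ and take

$$V=\frac{l(y_n)-T_{z_n}l(y_n)}{L\|y_n-z_n\|^s}.$$

In the bounded model with $k<N$, take $A=Nl(y_1)$ and $V=N(l(y_n)-l(y_1))/\lambda$ with $n$ uniform. For $k\ge N$, read everything. When $q_k=0$, set $V=0$.

Let $\Lambda=a_0\log(1/\delta)$ for a sufficiently large absolute constant $a_0\ge1$. Put $J=\lceil\log_2N\rceil$ and $\eta=(2J+3)e^{-2\Lambda}$. Throughout this section $\delta$ is as in Prop. 2, so $J=O(1/\delta)$ and we may assume $\eta\le10^{-4}$. If $\delta=0$ then $\eta=0$.

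For a *level* $j\in\{0,\dots,J\}$ write $k=2^j$, $q=q_k$ and

$$r_j=\min\big\{q,\ q^2/k,\ q\sqrt{\Lambda/k}\big\},$$

omitting the last term if $\delta=0$. The level is a *shortcut* if the last term is strictly the smallest. In that case $r_j>\Lambda\ge1$.

Budgets are counted in *ticks*. A *visit* to level $j$ takes $2k$ ticks and computes $\hat\theta_j=A+q\bar V$, where $\bar V$ averages $k$ fresh copies of $V$.

### 3.2 Coins that Can Be Interrupted

Abandoning a slow computation usually biases its output. The following coin avoids this.

**Proposition 5.** *Given (4) with $q=q_k$ and a threshold $\tau$, put $x=\theta-\tau$. One can flip a coin of bias $\sigma(x)$ in a number $W$ of ticks that is independent of the outcome. Given the past, each tick uses at most $e$ queries in expectation. Moreover $\mathbb EW\le12+12q^2/(1+|x|)$, and $W=1$ if $|x|\ge3q$.*

The proof is in Appx. A.4. One state, the *nominee*, will be treated as a possible dominant state. To *test* a state against $\tau$, visit levels $0,1,\dots$ until one of the following holds:

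- $r_j\le1$;
- $\hat\theta_j\le\tau-5(1+r_j)$;
- the state is the nominee and $\hat\theta_j\ge\tau+5(1+r_j)$.

Then act at that level:

1. If it is not a shortcut, return the coin of Prop. 5.
2. If it is a shortcut and $\hat\theta_j>\tau$, return 1.
3. Otherwise return 0 with probability $1-e^{-r_j}$. With the remaining probability return the coin of Prop. 5 for threshold $\tau-r_j$, without charging its ticks.

Case 3 makes the error small *relative* to $\sigma(x)$. This avoids a union bound over the $D$ states.

**Proposition 6.** *Let $x=\theta-\tau$.*

*(a) If $x\le20$ or the state is the nominee, the test takes $O(K(\max\{1,|x|/20\}))$ expected ticks.*

*(b) For every $x$, its result $I'$ can be coupled with a Bernoulli$(\sigma(x))$ variable $I$ that is independent of the number of ticks, so that $P(I'=0\mid I=1)\le\eta$. Also $P(I'=1,I=0)$ is at most $\eta$ for the nominee and is zero for other states.*

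See Appx. A.6 for the proof.

### 3.3 Racing for a Threshold

Draw independent standard Gumbel variables $\varepsilon_i$. Each state visits its levels in order, and its index is

$$U_i=\varepsilon_i+\min_{j\text{ completed}}\big(\hat\theta_{i,j}+2(1+r_j)\big),$$

initially $+\infty$. For $B$ steps, give one tick to each of the two states with the highest indices. Ties are broken by label, and a state that has completed level $J$ idles. Then nominate the highest state and set

$$\tau=\tfrac12\big(U_{(1)}+U_{(2)}\big)+3-u,$$

where $U_{(1)},U_{(2)}$ are the two highest indices and $u$ is uniform on $\{0,\dots,28\}$.

**Proposition 7.** *If $B/H$ exceeds an absolute constant, then with probability at least $1/33$ the threshold is finite and the numbers $x_i=\theta_i-\tau$ satisfy:*

1. *$|x_i|\ge g_i/4-2$ for every $i$;*
2. *$x_i\le20$ for every state other than the nominee;*
3. *independent coins of biases $\sigma(x_i)$ show exactly one head with probability at least $1/11$.*

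The proof is in Appx. A.7.

> **Algorithm 1.** For rounds $m=0,1,2,\dots$, using fresh randomness in every step:
>
> 1. Set $B=D\,2^{\lfloor m/2100\rfloor}$.
> 2. Race for $B$ steps. Abandon the round if $\tau=\infty$.
> 3. Test all states against $\tau$. Abandon the round as soon as the tests need more than $B$ ticks in total.
> 4. If exactly one test returned 1, output that state and stop.

## 4 Related Work

The closest sampling work is Chen and Ghahramani (2016). Quiroz et al. (2019) also use Taylor expansions around data clusters and relate their quality to quantization. Neither gives a lower bound for arbitrary samplers. Zhang et al. (2020) and Johndrow et al. (2020) prove lower bounds for classes of subsampling Markov chains. Those concern convergence of the chain rather than the cost of one draw from a given target.

Dughmi et al. (2017) sample exactly from exponential weights with $O(\lambda^4D^2\log(\lambda D))$ queries, in our notation. Zhang and De Sa (2019) obtain a Markov chain with the correct stationary law at cost $O(D\lambda^2)$ per step. In the bounded model Prop. 2 gives an exact independent draw at cost $O(\sum_i(1+\lambda^2/g_i))$. Zhang (2026) studies exact sampling when one query reveals an entire weight, and also observes that certifying a fixed race demands more than sampling does.

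Lower bounds from disjoint bumps go back to Bakhvalov (1959), whose integration rate on a cube corresponds to the exponent $2d/(2s+d)$ in Sec. 5. The closest predecessor of Prop. 3 is due to Dereich et al. (2006). For Lipschitz functions, they bound the randomized integration error from below by *increments* of the quantization error, and from above by the quadratic quantization error. These bounds agree under regularity assumptions on the measure. We borrow their idea of deleting a center from an optimal codebook, and combine it with adding a center, as in local search for facility location (Arya et al., 2004). In fixed dimension this covers every dataset and every smoothness order.

Several ingredients of the sampler are known:

- Conditioning on one head is rejective sampling (Hájek, 1964).
- Prop. 5 uses the Poisson exponential coin and the two-coin algorithm (Gonçalves et al., 2017). Huber (2015) runs gambler's ruin on logistic coins, and Stumpf-Fétizon and Gonçalves (2025) combine such coins recursively.
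- Independence of duration and outcome in gambler's ruin is classical (Samuels, 1975). Interruptibility in exact sampling is due to Fill (1998).
- Refining two leading arms follows LUCB (Kalyanakrishnan et al., 2012).

The change of measure in our lower bound is standard for bandits (Kaufmann et al., 2016).

## 5 Examples

### 5.1 Bounded Rewards

In the bounded model $K(g)=1$ for $g\ge\lambda$, and otherwise

$$K(g)=\min\left\{N,\ \Big\lceil\frac{\lambda^2}{g}\Big\rceil,\ \Big\lceil\frac{\lambda^2\log(1/\delta)}{g^2}\Big\rceil\right\}.$$

The last term has the inverse-square form of the racing bounds, and it applies once $g\ge\log(1/\delta)$. Below that point the dependence is inverse-linear, and exact sampling attains it. Since $g_i\ge\log4$, ties between states do not make the cost diverge.

### 5.2 Heavy-Tailed Data

Let $\mathrm{Opt}_\delta(p)$ be the infimum, over $\delta$-samplers, of the worst cost on inputs with target $p$.

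**Corollary 8.** *In the smooth model, fix $d,s,L,D$ and a positive $p$. Draw the $y_n$ independently from a fixed density lying between two positive multiples of $(1+\|y\|)^{-d-\nu}$, where $\nu>0$ and $\nu\ne s$. For each large $N$, with probability at least $0.9$, we have $\mathrm{Opt}_\delta(p)=\Theta(N^\beta)$ uniformly in $\delta\in[0,1/10]$, where*

$$\beta=\begin{cases}1,& s\le d/2,\\[2pt] \Big(1+\min\{\nu,s\}\big(\tfrac1d-\tfrac1{2s}\big)\Big)^{-1},& s>d/2.\end{cases}$$

The proof is in Appx. A.9. Quadratic control variates, as used by Chen and Ghahramani, correspond to $s=3$. In dimension two the optimal cost is $N^{1/2}$ for $\nu>3$ and $N^{3/(3+\nu)}$ for $\nu<3$. From dimension six onward, no sampler relying only on this smoothness saves more than a constant factor.

## 6 Discussion

In the smooth model, clustering and Taylor expansion give an optimal control variate for every dataset, provided each state uses its own number of clusters and residuals are importance sampled. The Gumbel race remains useful for locating a threshold, although letting it choose the output can be polynomially wasteful.

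The results have several limits. The constants are large, and we make no claim of practical speed. Log-factors are black boxes, so parametric structure, small empirical variance or correlation between states may make a particular input cheaper. Preprocessing is not counted, although the proof of Prop. 2 applies equally to non-optimal clusterings whose costs are nonincreasing and vanish for $k\ge N$.

For $1/\log N<\delta\le1/10$, running Alg. 1 at tolerance $1/\log N$ loses at most a further factor $O(\log\log N)$. We do not determine the exact cost in that range. For best-arm identification, the corresponding regime involves gap entropy (Aronow et al., 2026).

## A Proofs

### A.1 Proof of Prop. 3

In the bounded model the hypothesis gives $N\ge3k$ and $\lambda\ge2kt$. Take $k$ disjoint blocks of $\lfloor N/k\rfloor$ indices. Let $\varphi_j$ equal $t/\lfloor N/k\rfloor\le\lambda/N$ on block $j$ and zero elsewhere.

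In the smooth model, choose a nonempty $Z$ minimizing $|Z|t+L\sum_n\operatorname{dist}(y_n,Z)^s$. Write the minimum as $F=|Z|t+Q$, so that $F=\min_m(mt+q_m)$. Give a pair $(z,\rho)$ the weight

$$w(z,\rho)=L\rho^s\,\#\{n:\|y_n-z\|\le\rho\}.$$

A *packing* is a finite set of pairs whose open balls $B(z,2\rho)$ are disjoint. Its *value* is $\sum\min\{w,t\}$. We construct two packings.

**Adding a center.** For a data point $y\notin Z$, put $\rho(y)=\operatorname{dist}(y,Z)/8$ and $w(y)=w(y,\rho(y))$. Adding $y$ to $Z$ lowers $Q$ by at least $(7^s-1)w(y)$. Optimality gives $(7^s-1)w(y)\le t$.

Among these points, repeatedly select a remaining $y$ of largest weight. Remove every remaining $y'$, including $y$, for which $B(y',2\rho')$ meets $B(y,2\rho)$, where $\rho=\rho(y)$ and $\rho'=\rho(y')$. The selected pairs form a packing. A point removed with $y$ satisfies

$$8|\rho-\rho'|\le\|y-y'\|\le2(\rho+\rho').$$

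Hence $3/5\le\rho'/\rho\le5/3$ and $\|y-y'\|<6\rho$.

Take a maximal subset of the points removed with $y$ whose mutual distances exceed $\rho/2$. By comparing volumes, it has at most $25^d$ members. Since $\rho'\ge\rho/2$, their closed balls of radii $\rho'$ cover the removed points. Each member has weight at most $w(y)$, so its ball contains at most $w(y)/(L(3\rho/5)^s)$ observations. Each removed observation contributes at most $L(40\rho/3)^s$ to $Q$. Together they contribute at most $25^{d+s}w(y)$. The value of this packing is therefore

$$S_1\ge\min\{1,7^s-1\}\,25^{-d-s}\,Q.$$

**Deleting a center.** Suppose $|Z|\ge2$. For $z\in Z$ put $\rho_z=\operatorname{dist}(z,Z\setminus\{z\})/4$. These pairs form a packing. Assign each observation to a nearest center, and let $Q_z$ be the part of $Q$ assigned to $z$.

Delete $z$ and move its observations to the center nearest to $z$. An observation within $\rho_z$ of $z$ now pays at most $L(5\rho_z)^s$. Any other moved observation pays at most $5^s$ times its former cost. By optimality the cost rises by at least $t$, so

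$$t\le5^s\big(w(z,\rho_z)+Q_z\big).$$

Thus $\min\{w(z,\rho_z),t\}\ge5^{-s}t-Q_z$, and the value of this packing is $S_2\ge5^{-s}|Z|t-Q$.

If $|Z|=1$ then $F-t=Q$. In all cases, some packing has value at least $c_1(F-t)$, where $c_1>0$ depends only on $d,s$.

**Constructing the functions.** Fix a smooth $\psi\ge0$ that equals 1 on the closed unit ball and has compact support in $B(0,2)$. It satisfies (2) with some constant $L_\psi\ge1$ in place of $L$. For $\|y-z\|\le1$ this is Taylor's theorem, and otherwise it follows from boundedness of the derivatives.

To each pair in the packing attach the bump

$$\frac{L\rho^s}{2L_\psi}\,\psi\Big(\frac{\cdot-z}{\rho}\Big).$$

By scaling it satisfies (2) with constant $L/2$. Any two points lie in at most two of the supports, so every combination with coefficients in $[0,1]$ is admissible. A query sees at most one bump.

Call the sum of a bump over the data its mass. It is at least $w/(2L_\psi)$. For large enough $\kappa$, the masses truncated at $t$ sum to at least $c_1(F-t)/(2L_\psi)\ge2kt$. Greedily form $k$ groups whose truncated masses sum to a number in $[t,2t)$. Add the bumps in each group and scale the result down to mass $t$. ∎

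### A.2 Proof of Prop. 1

**Lemma 9.** *Let $k$ be even and $1\le b\le k/8$ an integer. Under $P$, let $\xi\in\{0,1\}^k$ be uniform with $k/2$ ones. Under $P'$, let it be uniform with $k/2+b$ ones, or uniform with $k/2-b$ ones. An algorithm adaptively reveals $T$ coordinates. If an output event $E$ has $P(E)\ge2/5$ and $P'(E)\le\beta\le1/9$, then*

$$\mathbb E_PT\ge c_2\min\{k,\ k^2\log(1/\beta)/b^2\}$$

*for an absolute $c_2>0$.*

*Proof.* Put $m=\lfloor15\,\mathbb E_PT\rfloor$. We may assume $m\le k/8$. The event $E_m=E\cap\{T\le m\}$ has $P(E_m)\ge1/3$ and $P'(E_m)\le\beta$. It is determined by the private randomness and the first $m$ revealed coordinates.

At each of these steps, the two conditional probabilities of seeing a one differ by at most $8b/(7k)$, and the one under $P'$ lies in $[1/4,3/4]$. Use $\mathrm{kl}(a,a')\le(a-a')^2/(a'(1-a'))$, the chain rule and data processing to obtain

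$$\frac{7mb^2}{k^2}\ge\mathrm{kl}\big(P(E_m),P'(E_m)\big)\ge\max\Big\{\frac8{81},\ \frac13\log\frac1\beta-\log2\Big\}\ge\frac1{25}\log\frac1\beta .$$

The term $8/81$ comes from Pinsker's inequality. ∎

We choose the $l_i$ independently at random, always with $\theta_i=\log p_i$. Let $T_i$ count queries to state $i$, and let $X$ be the output. Set $C=160\kappa$. It suffices to prove $\mathbb ET_i\ge cK(Cg_i)$ for each $i$, since some realization then attains the sum. Write $g=g_i$, $\ell=\ell(g)\ge1$ and $K=K(Cg)$.

**Case $K\le16\kappa$.** Take $l_i$ constant. Changing this constant does not affect runs with $T_i=0$. Sending it to $+\infty$ gives $P(T_i=0,X\ne i)\le\delta$, and sending it to $-\infty$ gives $P(T_i=0,X=i)\le\delta$. So $\mathbb ET_i\ge4/5$, which suffices.

**Case $K>16\kappa$.** Put

$$t=\frac{Cg}K\sqrt{\max\{1,K/(C\ell)\}}.$$

Since $K-1$ fails the condition in (3) and $\ell(Cg)\le C\ell$, we have $q_{K-1}\ge(K-1)t$. Therefore $mt+q_m\ge Kt$ for every $m\ge1$.

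Let $k$ be the largest even integer at most $K/\kappa$. Then $k\ge\max\{16,K/(2\kappa)\}$, and Prop. 3 supplies a $(k,t)$-family. Moreover

$$kt\ge80g,\qquad \ell k^2t^2/g^2\ge40K/\kappa\ge40k. \tag{5}$$

Let $l_i=(\log p_i-kt/2)/N+\sum_j\xi_j\varphi_j$, with $\xi$ uniform among vectors with $k/2$ ones. Let $E$ be the more probable of $\{X=i\}$ and $\{X\ne i\}$ under $p$. Its log-odds under $p$ are at most $g$, and $P(E)\ge1/2-\delta\ge2/5$.

Put $b=\lceil5g/t\rceil$, which is at most $k/8$ by (5). Change the number of ones by $b$ in the direction unfavorable to $E$, keeping the constant term fixed. The target log-odds of $E$ become at most $-4g$. Hence

$$P'(E)\le\beta:=\delta+e^{-4g}\le1/9,\qquad\log(1/\beta)\ge\ell/2 .$$

Apply Lemma 9, treating the other states as private randomness. Since $b\le\max\{1,10g/t\}$, (5) gives $k^2\ell/b^2\ge2k/5$. So $\mathbb ET_i\ge c_2k/5\ge c_2K/(10\kappa)$. ∎

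### A.3 Proof of Prop. 4

Let $l_1(n)=\lambda\xi_n/N$, with $\xi$ uniform among vectors with $N/2$ ones, and let $l_2\equiv\lambda/(2N)$. Put $b=\lfloor\sqrt N\rfloor\le N/8$. The difference $\varepsilon_2-\varepsilon_1$ is standard logistic, so it lies in $(0,b\lambda/N)$ with probability $\Omega(\min\{1,\lambda/\sqrt N\})$.

For every such $\varepsilon$ the winner is state 2, and adding $b$ ones makes it state 1. Lemma 9 with $k=N$ and $\beta=1/10$ gives conditional cost $\Omega(N)$. Averaging over $\varepsilon$ and choosing a realization of $\xi$ completes the proof. ∎

### A.4 Proof of Prop. 5

Write $v=\mathbb EV$ and $a=A-\tau$, so $x=a+qv$. For $w\ge0$ and a fixed sign, draw a Poisson$(w)$ number of copies of $V$ and let each pass with probability $(1\pm V)/2$. All pass with probability

$$e^{-w(1\mp v)/2}, \tag{6}$$

at an expected cost of $w$ queries.

**Case $|a|\ge2q$.** This includes $|x|\ge3q$. By symmetry assume $a\le-2q$. We have $e^x=e^{a+q}e^{-q(1-v)}$. Flip the known first factor, and only on success flip the second using (6). This $e^x$-coin costs at most $2qe^{-q}\le1$ expected queries.

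Now repeat the following: with probability $1/2$ return 0, and otherwise flip the $e^x$-coin and return 1 if it succeeds. The result has bias $\sigma(x)$ and uses at most one flip in expectation. Count the whole procedure as one tick.

**Case $|a|<2q$.** Put $M=\lceil q\rceil$. In one tick, propose a sign with probabilities proportional to $e^{\pm a/(2M)}$, accept it using (6) with $w=q/M\le1$, and repeat until acceptance. Each proposal is accepted with probability at least $1/e$, so a tick costs at most $e$ expected queries. The accepted sign has odds $e^{x/M}$.

Add independent signs until their sum reaches $\pm M$, and return 1 at $+M$. Each path ending at $+M$ is exactly $e^x$ times as probable as its mirror image. Thus the outcome has bias $\sigma(x)$ conditionally on the duration $W$.

If $x=0$ then $\mathbb EW=M^2$. Otherwise Wald's identity gives

$$\mathbb EW=M\,\frac{\tanh(x/2)}{\tanh(x/2M)}\le\min\Big\{M^2,\ M+\frac{2M^2}{|x|}\Big\}\le\frac{6M^2}{1+|x|}.$$

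We used $\tanh(My)\le M\tanh y$ and $\coth y\le1+1/y$ for $y>0$, and then $|x|\le3M$. Finally $M^2\le2+2q^2$. ∎

### A.5 Properties of the Levels

Call a visit *accurate* if $|\hat\theta_j-\theta|\le2(1+r_j)$.

**Lemma 10.**

*(a) A visit with $r_j=q$ is always accurate. A visit with $r_j=q^2/k>0$ is inaccurate with probability at most $2e^{-4-2r_j-2/r_j}$. A shortcut visit is inaccurate with probability at most $2e^{-2\Lambda}$. A pass through all levels is accurate throughout with probability at least $0.98$.*

*(b) For $\mu\ge20$, visiting levels in order until both $r_j\le\mu/20$ and $|\hat\theta_j-\theta|\le\mu/2$ takes $O(K(\mu/20))$ expected ticks.*

*(c) For $g\ge1$, $K(1)\le2g^2K(g)$.*

*Proof.* (a) The error is always at most $2q$. By Hoeffding's inequality it exceeds $a$ with probability at most $2e^{-ka^2/(2q^2)}$. This gives the three individual bounds. The ratio $q^2/k$ at least halves from each level to the next. So the failure probabilities sum to at most

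$$4e^{-4}\sum_{m\ge0}e^{-2^{m+1}}+\eta<0.02 .$$

(b) Let $g=\mu/20\ge1$. By (3), $r_j\le g$ whenever $2^j\ge a_0K(g)$, and also at $j=J$. So the first such level has $2^j=O(K(g))$. From that level onward $\operatorname{Var}\hat\theta_j\le q^2/k\le g^2$. By Chebyshev's inequality, each visit independently has error above $\mu/2$ with probability at most $1/100$. Costs double between levels and level $J$ is exact, so the expected total is $O(K(g))$.

(c) For $k=K(g)$, (3) gives $q_k^2\le g^2k$. Hence $K(1)\le\lceil g^2k\rceil$. ∎

### A.6 Proof of Prop. 6

(a) If $|x|\le20$, the visits end by the first level with $r_j\le1$, after $O(K(1))$ ticks. If $|x|>20$, apply Lemma 10(b) with $\mu=|x|$. At the resulting level, $\hat\theta_j-\tau$ has the sign of $x$ and magnitude at least $|x|/2\ge5(1+r_j)$. Since $x<0$ or the state is the nominee, the visits have ended by then.

It remains to bound the final coin. We show that, conditionally on reaching level $j$, the expected ticks charged to a coin at that level are $O(k)$, a constant times the cost of the visit. Only non-shortcut levels matter. Write $r=r_j$.

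- If $r\le1$, then $q^2\le k$ and $\mathbb EW\le24k$.
- If $r>1$ and the test stops on an accurate visit, then $|x|\ge3(1+r)$. So $W=1$ when $r=q$, and $\mathbb EW\le12+4k$ when $r=q^2/k$.
- An inaccurate visit requires $r=q^2/k$. It contributes at most $e^{-2r}(12+12rk)=O(k)$.

(b) Condition on all the visits and on the number of charged ticks. By Prop. 5, the conditional probability $\pi$ of returning 1 is $\sigma(x)$, $1$ or $e^{-r}\sigma(x+r)$ in the three cases of the test. Take an independent uniform variable $U$ and set $I=\mathbf 1\{U<\sigma(x)\}$ and $I'=\mathbf 1\{U<\pi\}$.

In case 1 they agree. In case 3,

$$1-e^{x+r}\le\frac{\pi}{\sigma(x)}=\frac{1+e^x}{1+e^{x+r}}\le1.$$

If the visit is accurate then $x\le-3r$, so $e^{x+r}\le e^{-2\Lambda}$. Case 2 occurs only for the nominee, and an accurate visit then gives $1-\sigma(x)\le e^{-3r}\le e^{-2\Lambda}$. Some shortcut visit is inaccurate with probability at most $2(J+1)e^{-2\Lambda}$. Both bounds follow. ∎

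### A.7 Proof of Prop. 7

Measure all locations relative to $\log\sum_ie^{\theta_i}$, so that $\theta_i=\log p_i$. Order the states so that $p_1\ge p_2\ge\cdots$, and let $\gamma=-\log(1-p_1)$. Generate all estimates in advance, independently of $\varepsilon$. Whenever $p_i\le1/2$, in particular for $i\ge2$,

$$\log(1/p_i)\ge\max\{\gamma,\ g_i/2\}. \tag{7}$$

**Upper bounds on the indices.** Set targets $v_1=26+\gamma/4$ and $v_i=26-3\gamma/4$ for $i\ge2$. Let $h_i=v_i-\theta_i$. Using (7) for $i\ge2$,

$$h_i\ge26+g_i/8,\qquad\sum_ie^{-h_i}\le2e^{-26}.$$

Since $P(\varepsilon_i>a)\le e^{-a}$, all margins $\mu_i=h_i-\varepsilon_i$ are at least 20 except with probability $2e^{-6}<0.005$.

Let $w_i$ be the number of ticks state $i$ needs to reach $U_i\le v_i$. If $\mu_i\ge20$, the level in Lemma 10(b) suffices, because $\mu_i/2+2(1+\mu_i/20)\le\mu_i$. Split according to whether $\varepsilon_i\le h_i/2$ and use Lemma 10(c):

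$$\mathbb E[w_i;\ \mu_i\ge20]=O\Big(K(\max\{1,h_i/40\})+e^{-h_i/2}K(1)\Big)=O\big(K(\max\{1,g_i/320\})\big).$$

By Markov's inequality, for large enough $B/H$ we have $\sum_iw_i\le B$ except with probability $0.015$.

While some state is above its target, one of the two states being advanced is above its target. Indeed, the highest state other than state 1 is always advanced. If only state 1 is above target, then it is the highest state, since $v_1\ge v_2$. So all targets are met within $\sum_iw_i$ steps.

**Lower bounds on the indices.** The odd-ranked states have total probability at least $1/2$, and the even-ranked states at least $e^{-\gamma}/2$. Over a set of total probability $a$, the maximum of $\theta_i+\varepsilon_i$ is distributed as $\log a$ plus a standard Gumbel variable. Except with probability $2e^{-e^2}<0.002$, the two maxima are therefore at least $-3$ and $-\gamma-3$.

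The two maximizers are determined by $\varepsilon$. By Lemma 10(a), all their visits are accurate except with probability $0.04$, and then their indices are at least $\theta_i+\varepsilon_i$. So with probability at least $0.9$, all targets are met and

$$-3\le U_{(1)}\le26+\gamma/4,\qquad-\gamma-3\le U_{(2)}\le26-3\gamma/4 .$$

On this event the nominee is state 1 whenever $\gamma\ge40$, since then $v_2<-3$. Also $\tau+u\in[-\gamma/2,\,29-\gamma/4]$, so at least one of the 29 values of $u$ gives

$$-\gamma/2\le\tau\le1-\gamma/4. \tag{8}$$

All of this holds with probability at least $0.9/29>1/33$.

**The three conclusions.** If $p_i\le1/2$, then (7) and (8) give $-x_i\ge\frac12\log(1/p_i)\ge g_i/4$. If $p_1>1/2$, then $x_1\ge\log p_1+\gamma/4-1\ge g_1/4-2$. This proves the first conclusion.

For the second, $x_i\le0$ for $i\ge2$. If state 1 is not the nominee, then $x_1\le\gamma/2<20$.

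Finally $\sum_{i\ge2}e^{x_i}=e^{-\gamma-\tau}\le1$ and $\tau\le1$. The probability of exactly one head is

$$\frac{e^{-\tau}}{\prod_i(1+e^{x_i})}\ge\frac{e^{-\tau}}{e(1+e^{-\tau})}\ge\frac1{e(1+e)}>\frac1{11}.\qquad∎$$

### A.8 Proof of Prop. 2

**Ideal rounds.** Couple each round to an *ideal round* with the same race and the same tick counts, in which the test results $I_i'$ are replaced by the variables $I_i$ of Prop. 6(b). Given the race, these couplings are independent across states, and the vector $(I_i)$ is independent of the event that the budget is met. Given a finite $\tau$ and the nominee, the ideal round outputs $i$ with probability

$$P(\text{budget met}\mid\tau,\text{nominee})\;\frac{e^{\theta_i-\tau}}{\prod_j(1+e^{\theta_j-\tau})}.$$

This is proportional to $p_i$. Hence every successful ideal round has output law exactly $p$.

On the event of Prop. 7 we have $\max\{1,|x_i|/20\}\ge\max\{1,g_i/320\}$. By Prop. 6(a), the tests then take $O(H)$ expected ticks in total. For $B\ge C_1H$, with $C_1$ absolute, they meet the budget with probability at least $1/2$. The ideal round therefore succeeds with probability at least

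$$\frac1{33}\cdot\frac12\cdot\frac1{11}=\frac1{726}.$$

Since $H\le DN$, the expected number of rounds up to the first ideal success is $O(J+1)$.

**Bias.** The actual and ideal outcomes of a round can differ only in two ways. Either the nominee has $I_i=0$ and $I_i'=1$, or one of the first two states with $I_i=1$ has $I_i'=0$. By Prop. 6(b) and independence across states, this has probability at most $3\eta$.

Rounds are independent, so the total variation error is $O((J+1)\eta)$. It is zero if $\delta=0$. Otherwise $J+1=O(1/\delta)$, and the error is $O(\delta^{2a_0-2})$. The implied constant can be taken to grow only logarithmically with $a_0$, through $\log C_1$. Since $\delta\le1/10$, the error is at most $\delta$ for a large enough absolute $a_0$.

**Cost.** A round has at most $3B$ ticks, each using at most $e$ queries in conditional expectation. An uncharged coin follows a completed visit of $2k$ ticks to a shortcut level, where $q^2\le r^2k$. Its expected cost is at most

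$$e\cdot e^{-r}(12+12r^2k)=O(k).$$

So a round uses $O(B)$ expected queries.

Rounds with $B<C_1H$ cost $O(H)$ in total. As $H\ge D$, the first later round has $B=O(H)$. Every later round succeeds with probability at least $1/726-3\eta\ge1/1452$. A block of 2100 such rounds therefore fails with probability at most $1/4$, while the budget only doubles between blocks. Summing the geometric series gives cost $O(H)$. ∎

### A.9 Proof of Cor. 8

For fixed $g$, monotonicity of $q_k$ shows that $K(g)$ is within a constant factor of $k_*=\min\{m:q_m^2\le m\}$, uniformly in $\delta\le1/10$. By Prop. 1, and Prop. 2 with $\delta=0$, it suffices to show $k_*=\Theta(N^\beta)$.

Let $k=\lfloor N^\beta\rfloor$ and $R=(N/k)^{1/\nu}$. Put $\rho=1$ if $\nu>s$ and $\rho=R$ if $\nu<s$, and define

$$Q=N\rho^{s-\nu}k^{-s/d}.$$

Substitution gives $Q=\Theta(\sqrt k)$ if $s>d/2$, and $Q\ge\sqrt k$ otherwise.

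**Lower bound.** Split $[-\rho,\rho]^d$ into $M=\lfloor(\epsilon k)^{1/d}\rfloor^d$ equal cubes. Each has expected count at least $n_0=c_3N\rho^{-\nu}/M$, for a constant $c_3>0$. Since $N\rho^{-\nu}\ge k$, a small constant $\epsilon$ makes $n_0\ge100$. By the Chernoff and Markov inequalities, with probability at least $0.99$, half of the cubes contain at least $n_0/2$ observations each.

A center is closer than one side length to at most $3^d$ cubes. So for $m\le M/(4\cdot3^d)$,

$$q_m\ge L\,\frac M4\,\frac{n_0}2\,\big(2\rho M^{-1/d}\big)^s=\Omega(Q)=\Omega(\sqrt k).$$

Hence $k_*=\Omega(k)$.

**Upper bound.** If $s\le d/2$, use $k_*\le N$. Otherwise let $j_1=\lceil\log_2R\rceil$. Make every observation of norm greater than $2^{j_1}$ its own center. Their expected number is $O(NR^{-\nu})=O(k)$.

Divide the remaining region into the unit ball, numbered $0$, and the shells $2^{j-1}<\|y\|\le2^j$ for $1\le j\le j_1$. Let $j_0=0$ if $\nu>s$ and $j_0=j_1$ otherwise. Cover piece $j$ by a grid with at most

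$$k_j=\Big\lceil k\,2^{-d|\nu-s||j-j_0|/(2s)}\Big\rceil$$

centers and covering radius $O(2^jk_j^{-1/d})$. These grids use $O(k+\log N)=O(k)$ centers. Their expected clustering cost is

$$O\Big(\sum_jN2^{j(s-\nu)}k_j^{-s/d}\Big)=O\Big(Q\sum_j2^{-|\nu-s||j-j_0|/2}\Big)=O(\sqrt k).$$

By Markov's inequality, with probability at least $0.95$ there are $O(k)$ centers in all and their cost is $O(\sqrt k)$. Hence $k_*=O(k)$. ∎
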